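\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Bayesian ICA with Many Sources:\\ Sharp Bernstein--von Mises Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Independent Component Analysis (ICA) is often applied with many sources, but the Bernstein--von Mises theorem of Datta, Ghosh and Polson for the unmixing matrix keeps their number $d$ fixed. We retain their model with known source densities and let $d$ grow with the sample size $N$. Whenever $d/N\to0$, the posterior contracts at rate $\sqrt{d/N}$ in operator norm. Its total variation distance from the nearest Gaussian law has exact order $\min(1,\sqrt{d^3/N})$, so the full Bernstein--von Mises theorem holds if and only if $d^3/N\to0$. All $m$-dimensional marginals are simultaneously close to Gaussian laws with inverse Fisher covariance if and only if $md/N\to0$. As a consequence, we obtain an estimator of the mixing matrix whose linear functionals are asymptotically normal and efficient as soon as $d/N\to0$.
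\end{abstract}

\section{Introduction}

In linear ICA one observes $x=As$, where $s\in\R^d$ has independent coordinates, and seeks the mixing matrix $A$ or the unmixing matrix $W=A^{-1}$ \cite{comon}. Datta, Ghosh and Polson \cite{dgp} develop a Bayesian treatment built on super-Gaussian sources. Their main theorem, for fixed $d$ and known source densities, asserts that the posterior of $W$ contracts at rate $N^{-1/2}$ and is asymptotically normal in total variation.

The model has $d^2$ parameters, so it matters how large $N$ must be before this approximation is accurate. The log-likelihood is not concave and can have $2^dd!$ equivalent modes. Moreover, when $N\ll d^2$ the natural scale $d/\sqrt N$ of the Frobenius error diverges, so an expansion on a small Euclidean ball is of no use.

Our contributions are: (1) posterior contraction in operator norm for all $d=o(N)$; (2) a Gaussian approximation of every $m$-dimensional marginal with error $O_P(\sqrt{md/N})$, which needs $N\gg d$ for one entry, $N\gg d^2$ for one row and $N\gg d^3$ for the whole matrix; (3) converses, including a matching lower bound against every Gaussian law for the whole matrix; and (4) efficient estimation of $m$ linear functionals of $A$ when $N\gg md$.

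Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the results and outlines the argument, and Section~\ref{sec:disc} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Connections with Previous Work}

For fixed $d$, efficient estimation and local asymptotic normality in ICA are treated in \cite{cb,ip}, and Shen, Ning and Yuan \cite{sny} obtain posterior rates for the density. The closest work with growing $d$ is by Auddy and Yuan \cite{ay}. They establish the minimax rate $\sqrt{d/N}$ for the angular error of individual columns of $A$. They also prove asymptotic normality of linear and bilinear forms of a kurtosis-based estimator, in a regime requiring $N\gg d^2$. We control the operator norm and obtain normality, with the efficient variance, for $N\gg d$. Their estimator, unlike ours, runs in polynomial time and does not use the source densities. The linear sample complexity in \cite{bi} concerns a different model, in which source variances change across environments.

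General Bernstein--von Mises theory with $p$ parameters asks for $N\gg p^3$ \cite{spok}. Katsevich \cite{kat} improved this to $N\gg p^2$, which for ICA would read $N\gg d^4$. The threshold found here is $N\gg p^{3/2}$. It comes from the cubic term of a log-determinant, as does the transition from Wishart to Gaussian matrices \cite{bder,jl}.

Several tools are borrowed. Exchangeability of the truth and a posterior draw under a Haar prior is classical \cite{eaton}. The Hessian of the log characteristic function was used for ICA in \cite{yer,gvx}. Our correction step is a robust form of the FastICA update \cite{hyv}. It uses medians of means \cite{lm} on a net, much as \cite{ay} use robust moments on a net. Log-Sobolev inequalities were applied to Gaussian approximation of posteriors in \cite{deh}.

\section{Independent Components Analysis in Growing Dimension}\label{sec:model}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $H_k$ for the $k$th row of $H$. Gradients, Hessians and covariances on $\R^{d\times d}$ refer to the Frobenius inner product.

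\subsection{The generative model and the likelihood function}

The observations $x^{(1)},\dots,x^{(N)}$ are i.i.d.\ with density
\[
p_W(x)=|\det W|\prod_{k=1}^d p_k(W_kx),\qquad W\in\mathrm{GL}(d),
\]
at $W=W_0=A_0^{-1}$. They form the columns of $X=A_0S\in\R^{d\times N}$, and $s$ denotes a generic column of $S$. Put $\phi_k=-p_k'/p_k$ and $\phi(s)=(\phi_k(s_k))_k$. In the coordinate $h=\sqrt N(WW_0^{-1}-I)$, the score and Fisher information at $h=0$ are
\begin{equation}\label{eq:info}
\Delta=\frac1{\sqrt N}\sum_{n=1}^N\big(I-\phi(s^{(n)})s^{(n)\top}\big),\qquad
\langle H,\cI H\rangle=\tr(H^2)+\sum_k\E\,\phi_k'(s_k)(H_ks)^2 .
\end{equation}

\subsection{Symmetries and the posterior}

Let $\cG$ be the group of signed permutation matrices $P$ for which $Ps$ has the law of $s$. Since $p_{PW}=p_W$ for $P\in\cG$, an invariant prior gives $|\cG|$ copies of each mode, and a Gaussian limit requires a choice of representative. To \emph{align} $W$ to $V$ is to replace it by $PW$, where $P\in\cG$ maximizes $\tr(PWV^{-1})$; ties are broken by a fixed rule. If $\|PWV^{-1}-I\|<1/2$, then $P$ is the unique maximizer.

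For a posterior draw $W$ aligned to $W_0$, set
\[
G=WW_0^{-1},\qquad h=\sqrt N\,(G-I).
\]
We write $\pi$ for the law of $h$ given $X$, and $\bar h$ for its mean.

\section{Theoretical results}\label{sec:theory}

Throughout, $N\to\infty$ and
\[
d=d_N\ge2,\qquad \delta:=\sqrt{d/N}\to0 .
\]
The matrix $W_0$, the prior and the list $p_1,\dots,p_d$ may change with $N$.

\paragraph{Model and prior assumptions.}
The $p_k$ belong to a fixed finite family $\cF$ of densities, each satisfying the following.
\begin{enumerate}
\item[(A1)] \textbf{Smoothness:} $p$ is positive and $C^3$, and for $\phi=-p'/p$ the function $\phi''$ is bounded and Lebesgue integrable.
\item[(A2)] \textbf{Moments:} $p$ has mean $0$, variance $1$ and a finite eighth moment.
\item[(A3)] \textbf{Identifiability:} $p$ is not Gaussian.
\end{enumerate}
After standardization, these conditions cover the hyperbolic secant density used in \cite{dgp}, the logistic density, and Student's $t$ with more than eight degrees of freedom. Symmetry, log-concavity and nonzero kurtosis are not required.

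The prior, which may be improper, is $\omega(W)|\det W|^{-d}\,dW$. Averaging $\omega$ over $\cG$ does not change $\pi$, so we take $\omega(PW)=\omega(W)$ for $P\in\cG$. Define $g(G)=\log\omega(GW_0)$ on $\{\|G-I\|\le1/2\}$.
\begin{enumerate}
\item[(P1)] \textbf{Local regularity:} $g$ is $C^2$, and for a constant $K$ we have $\|\nabla g\|_F\le K\sqrt d\min(d,\sqrt N)$ and $\|\nabla^2g\|\le Kd$.
\item[(P2)] \textbf{Prior thickness:} $\log\sup\omega-\inf g=o(N)$.
\end{enumerate}
The Jeffreys prior $\omega\equiv1$, which is Haar measure, satisfies both conditions for every $W_0$. The proper prior $\omega=\exp(-\|W\|_F^2-\|W^{-1}\|_F^2)$ satisfies them when $\|W_0\|$ and $\|A_0\|$ are bounded. Independent standard Gaussian entries for $A$, as in \cite{dgp}, give $\omega=|\det A|^de^{-\|A\|_F^2/2}$. This prior qualifies when $N\gg d^2\log d$, $\|A_0\|=O(\sqrt d)$ and $\|W_0\|\le d^{O(1)}$.

Let $\mathcal L_m$ be the set of linear maps from $\R^{d\times d}$ onto $\R^m$, and let $L\rho$ be the image of a law $\rho$ under $L$. Define
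\[
D_m=\sup_{L\in\mathcal L_m}\TV\big(L\pi,\;L\,\cN(\bar h,\cI^{-1})\big).
\]
The supremum includes functionals chosen after seeing the data.

\begin{theorem}[Contraction and Bernstein--von Mises theorem in growing dimension]\label{thm:main}
Assume \emph{(A1)--(A3)} and \emph{(P1)--(P2)}.
\begin{enumerate}
\item[(i)] For every $M_N\to\infty$, $\ \pi\big(\|G-I\|>M_N\sqrt{d/N}\big)\to0$ in probability.
\item[(ii)] $\max_{1\le m\le d^2}D_m/\sqrt m=O_P\big(\sqrt{d/N}\big)$.
\item[(iii)] $\TV\big(\pi,\cN(\cI^{-1}\Delta,\cI^{-1})\big)=O_P\big(\sqrt{d^3/N}\big)$.
\end{enumerate}
\end{theorem}

Since $\sqrt N(W-W_0)=hW_0$, part (iii) concerns the same Gaussian law as in \cite{dgp}, after a linear change of variables. Their loss $d_\pm(W,W_0)$ is at most $\sqrt d\,\|W_0\|\,\|G-I\|$. For fixed $d$ we thus recover both of their conclusions, after alignment, with a rate in total variation.

\begin{theorem}[The thresholds are sharp]\label{thm:sharp}
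Under the same assumptions, let $d\ge3$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, with probability tending to one,
\[
\inf_{\gamma\ \mathrm{Gaussian}}\TV(\pi,\gamma)\ \ge\ c\min\big(1,\sqrt{d^3/N}\big).
\]
\item[(ii)] For any sequence $1\le m\le d^2$, $D_m\to0$ in probability if and only if $md/N\to0$.
\end{enumerate}
\end{theorem}

Thus no choice of center or covariance extends the full theorem beyond $d^3=o(N)$.

For frequentist inference, take the Jeffreys prior. Draw $W^\dagger$ from the posterior, let $\widehat W$ be the posterior mean of $W$ aligned to $W^\dagger$, and put $\widehat A=\widehat W^{-1}$. If $\widehat W$ is singular, use $(W^\dagger)^{-1}$. This estimator does not involve $W_0$. To measure its error we relabel its columns, setting $\widehat A_*=\widehat AP$ with $P\in\cG$ maximizing $\tr(W_0\widehat AP)$.

\begin{theorem}[Efficiency]\label{thm:freq}
Assume \emph{(A1)--(A3)} and $\omega\equiv1$. Let $L\in\mathcal L_m$ be nonrandom, with $md/N\to0$.
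\begin{enumerate}
\item[(i)] The total variation distance between the sampling law of $L\big(\sqrt N\,W_0(\widehat A_*-A_0)\big)$ and $L\,\cN(0,\cI^{-1})$ tends to zero.
\item[(ii)] If the sources share one even density and $L$ vanishes on diagonal matrices, then
\[
\TV\big(L\pi,\;L\,\cN(\cI^{-1}\Delta,\cI^{-1})\big)=O_P\big(\sqrt{md/N}\big).
\]
\end{enumerate}
\end{theorem}

The map $L$ may depend on $W_0$, so (i) covers all linear functionals of $A$. The covariance is the information bound, because $\sqrt N\,W_0(A-A_0)$ equals $-h$ to first order. Part (ii) gives the classical efficient centering for the off-diagonal entries of $G$, which measure cross-talk between sources.

The proofs rest on the following global bound. Here $\pi_J$ denotes $\pi$ under the Jeffreys prior.

\begin{lemma}[Localization in operator norm]\label{lem:loc}
Under \emph{(A1)--(A3)} there are $C,\eps_0>0$, depending only on $\cF$, such that
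\[
\E\,\pi_J\big(\|G-I\|>C\eps\big)\le Ce^{-N\eps^2}\qquad\text{for }\ \sqrt{d/N}\le\eps\le\eps_0 .
\]
\end{lemma}

Covering the parameter space would cost entropy of order $d^2$. We use instead that the sources reconstructed from a posterior draw have exactly the law of the true sources (Lemma~\ref{lem:rep}). One half of the sample then locates each row (Lemma~\ref{lem:pilot}). A statistic of the other half controls the operator norm (Lemma~\ref{lem:step}), using a net of only $e^{O(d)}$ points. Lemma~\ref{lem:hess} bounds the Hessian uniformly, and Lemma~\ref{lem:prior} passes to general priors. Lemma~\ref{lem:nu} replaces $\pi$ by a strongly log-concave law, to which functional inequalities apply. For Theorem~\ref{thm:sharp}(i), a third difference over three blocks of rows removes all quadratic terms and all source terms, and exposes the log-determinant.

\section{Discussion}\label{sec:disc}

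In the range $d\ll N\ll d^3$, the ICA posterior stays away from every Gaussian law, although all of its marginals of dimension $o(N/d)$ are close to Gaussian.

Uniformity in $d$ comes with stronger assumptions than those of \cite{dgp}. We use eight moments, global bounds on the score derivatives and a smooth prior, and we exclude a Gaussian source. As in their theorem, the model is noiseless and the source densities are known. The maps witnessing Theorem~\ref{thm:sharp}(ii) depend on the data, so particular marginals, or marginals with a fitted covariance, may behave better. We make no computational claim; the low-degree bound of \cite{ay} suggests that sampling is hard when $N\ll d^2$.

\paragraph{Toward unknown source densities.}
It remains open whether the same thresholds hold when the source densities receive nonparametric priors. The exact invariance in Lemma~\ref{lem:rep} would then need a substitute.

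\appendix
\section{Additional Theoretical Results}\label{sec:proofs}

Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\cF$ and $K$. ``With high probability'' means with probability tending to one. By (A1), $\phi_k'$ is bounded and Lipschitz. By (A2) and Rosenthal's inequality, $\E|v^\top s|^8\le C$ for unit vectors $v$.

We use the following facts from \cite{bl}. Suppose a law has density $e^{-U}$ on a convex set, with $\nabla^2U\succeq\kappa>0$. Then $\Var f\le\kappa^{-1}\E|\nabla f|^2$ (Poincar\'e), its covariance is at most $\E(\nabla^2U)^{-1}$ (Brascamp--Lieb), and $\E e^{f-\E f}\le e^{\mathrm{Lip}(f)^2/(2\kappa)}$ (Herbst). For a standard Gaussian law $\gamma$, the log-Sobolev inequality reads $\mathrm{KL}(\rho\,|\,\gamma)\le\frac12\E_\rho|\nabla\log(d\rho/d\gamma)|^2$.

\begin{lemma}\label{lem:ibp}
We have $\E\phi_k(s_k)=0$, $\E\phi_k(s_k)s_k=1$ and $J_k:=\E\phi_k'(s_k)=\E\phi_k(s_k)^2>1$. The spectrum of $\cI$ lies in $[\lambda,C]$, where $\lambda>0$ depends only on $\cF$.
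\end{lemma}

\begin{proof}
Integration by parts gives $\E u'(s_k)=\E u(s_k)\phi_k(s_k)$ for $u(x)=1,\ x,\ \phi_k(x)$ and $x^2\phi_k(x)$. The first three choices give the identities. Cauchy--Schwarz gives $J_k\ge1$, with equality only for a Gaussian. The last choice gives $1+\E\phi_k'(s_k)s_k^2=\tau_k:=\Var(\phi_k(s_k)s_k)$. This is positive, because the continuous function $x\phi_k(x)$ vanishes at $0$ and has mean $1$. By independence,
\begin{equation}\label{eq:blocks}
\langle H,\cI H\rangle=\sum_{k\ne j}(J_kH_{kj}^2+H_{kj}H_{jk})+\sum_k\tau_kH_{kk}^2 .
\end{equation}
Take $\lambda$ to be the minimum of $\min(J-1,\tau)$ over $\cF$.
\end{proof}

\begin{lemma}[Replicas]\label{lem:rep}
For $N\ge d$ the Jeffreys posterior is almost surely proper. If $W$ is drawn from it, then $S'=WX$ and $S$ are conditionally i.i.d.\ given the row space of $S$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $S$, and write $S=U(I,V)$, where $U$ consists of the first $d$ columns. Then $V$ encodes the row space, and $(U,V)$ has density $q(U(I,V))|\det U|^{N-d}$. This is integrable in $U$ for almost every $V$. The posterior density of $\Gamma=WW_0^{-1}$ is proportional to $q(\Gamma S)|\det\Gamma|^{N-d}$. Hence, given $S$, the matrix $\Gamma U$ has the conditional law of $U$ given $V$.
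\end{proof}

Let $\Phi(t)=\E e^{it^\top s}=\prod_k\Phi_k(t_k)$.

\begin{lemma}[Quantitative identifiability]\label{lem:pilot}
There are $R,\eps_1>0$, depending only on $\cF$, with the following property. Suppose $F\in\mathrm{GL}(d)$, $0<\eps\le\eps_1$, and
\[
|\Phi(F^\top t)-\Phi(t)|\le\eps\qquad\text{whenever }\max(|t|,|F^\top t|)\le R .
\]
Then $\|F\|,\|F^{-1}\|\le2$ and $F=(I+E)P$ with $P\in\cG$. All rows and columns of $E$ have squared length at most $C\eps$, and $\max_k|E_{kk}|\le C\eps$.
\end{lemma}

\begin{proof}
By the moment bounds we can fix $t_0\in(0,1/4]$ such that, on $|t|\le4t_0$,
\[
|t|^2/3\le1-\operatorname{Re}\Phi(t)\le|1-\Phi(t)|\le|t|^2/2,
\]
and $\operatorname{Re}\Phi_k'(x)\le-x/2$ on $[0,4t_0]$. On this ball $\Lambda(t)=\log\Phi(t)=\sum_k\Lambda_k(t_k)$ has directional derivatives up to order four bounded by $C$. Choose $R\ge4t_0$ so that any two distinct laws among the members of $\cF$ and their reflections have characteristic functions that differ somewhere in $[-R/2,R/2]$.

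Scale any $t\ne0$ so that $\max(|t|,|F^\top t|)=t_0$. The display and the hypothesis give $\min(|t|,|F^\top t|)\ge t_0/2$. Thus $\|F\|,\|F^{-1}\|\le2$.

\emph{Rows.} The function $D(t)=\Lambda(F^\top t)-\Lambda(t)$ is $O(\eps)$ on $|t|\le2t_0$ and has bounded fourth directional derivatives. A symmetric second difference with step $\eps^{1/4}$ gives $\|\nabla^2D(t)\|\le C\sqrt\eps$ on $|t|\le t_0$. Taking $t=0$,
\begin{equation}\label{eq:orth}
\|F^\top F-I\|=\|FF^\top-I\|\le C\sqrt\eps .
\end{equation}
There is $x_k\in[0,t_0]$, depending only on $p_k$, with $\alpha_k=1+\Lambda_k''(x_k)\ne0$. Otherwise $p_k$ would have all the Gaussian moments and so be Gaussian. Taking $t=x_ke_k$ and using \eqref{eq:orth},
\[
\big\|F\diag_j\big(1+\Lambda_j''(x_kF_{kj})\big)F^\top-\alpha_ke_ke_k^\top\big\|\le C\sqrt\eps .
\]
Multiply by $F^\top$ on the left and $F$ on the right, divide by $\alpha_k$ and take real parts. With $f=F^\top e_k$, this shows that $ff^\top$ is within $C\sqrt\eps$ of a real diagonal matrix. As $|f|=1+O(\sqrt\eps)$, some entry of that matrix, say the $j$th, is $1+O(\sqrt\eps)$. Applying both matrices to $e_j$ gives $|f_jf-e_j|\le C\sqrt\eps$. So $f$ is within $C\sqrt\eps$ of $\pm e_j$.

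By \eqref{eq:orth}, distinct rows have distinct indices $j$. This defines a signed permutation $P$ such that $E=FP^{-1}-I$ has rows of length $O(\sqrt\eps)$. Since $\Phi$ is $1$-Lipschitz, $|\Phi_j(\pm x)-\Phi_k(x)|\le C\sqrt\eps$ for $|x|\le R/2$. For small $\eps_1$, the choice of $R$ forces $P\in\cG$.

\emph{Columns and diagonal.} By \eqref{eq:orth}, $\|E+(I+E)E^\top\|\le C\sqrt\eps$. Applying this matrix to $e_k$ gives $|Ee_k|\le C\sqrt\eps$. Finally, $\Phi(P^\top t)=\Phi(t)$ and $\sum_{j\ne k}E_{kj}^2\le C\eps$, so
\[
\Phi(t_0F^\top e_k)=\Phi_k\big(t_0(1+E_{kk})\big)+O(\eps).
\]
The left side is $\Phi_k(t_0)+O(\eps)$. The bound on $\operatorname{Re}\Phi_k'$ yields $|E_{kk}|\le C\eps$.
\end{proof}

Put $J=\diag(J_k)$ and $\chi(y)=\phi(y)-Jy$.

\begin{lemma}[A fixed-point statistic]\label{lem:step}
Let $M=I+E$ with $\|M\|\le2$. Suppose the squared lengths of all rows and columns of $E$, and all $|E_{kk}|$, are at most $\eps$. Let $y,\tilde y$ be independent copies of $Ms$. For unit vectors $a,b$, the variable $Z=a^\top(\chi(y)-\chi(\tilde y))\;b^\top y$ satisfies
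\[
|\E Z-a^\top(I-J)M^\top b|\le C\eps,\qquad \E Z^2\le C .
\]
\end{lemma}

\begin{proof}
\emph{Mean.} Write $y_k=s_k+E_{kk}s_k+z_k$, where $z_k$ is centered, independent of $s_k$, and has variance at most $\eps$. The functions
\[
u\mapsto\E\chi_k'(s_k+u)=\E\chi_k(s_k+u)\phi_k(s_k),\qquad u\mapsto\E\chi_k(s_k+u)s_k
\]
have bounded second derivatives, and equal $0$ and $1-J_k$ at $u=0$. Since $\chi_k$ and $\chi_k'$ are Lipschitz, Taylor expansion in $z_k$ gives
\[
\E\chi_k'(y_k)=O(\eps),\qquad \E\chi_k(y_k)s_k=1-J_k+O(\eps).
\]
For $j\ne k$, expand about $y_k-E_{kj}s_j$, which is independent of $s_j$, to get
\[
\E\chi_k(y_k)s_j=E_{kj}\,\E\chi_k'(y_k)+O(E_{kj}^2).
\]
The first terms form a matrix of norm $O(\eps)$, because $\|E\|\le3$. The remainders have absolute row and column sums $O(\eps)$, hence also norm $O(\eps)$. So $\|\E\chi(y)s^\top-(I-J)\|\le C\eps$. The first claim follows from $\E Z=a^\top\E[\chi(y)s^\top]M^\top b$.

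\emph{Second moment.} By Cauchy--Schwarz it suffices to bound $\E(f-\E f)^4$ for $f(s)=a^\top\chi(Ms)$. We have $|\nabla f|\le C$ and
\[
|\partial_j^2f|\le c_j:=C\sum_k|a_k|M_{kj}^2 .
\]
Here $\sum_jc_j^2\le C$, since $(M_{kj}^2)$ has row and column sums at most $4$. Let $\E_j$ denote conditioning on $s_1,\dots,s_j$, and put $\xi_j=\E_jf-\E_{j-1}f$ and $\beta_j=\E_{j-1}\partial_jf$. Taylor expansion in $s_j$ gives $|\xi_j-\beta_js_j|\le Cc_j(1+s_j^2)$.

We use two martingale inequalities \cite{burk}:
\[
\E\Big(\sum\xi_j\Big)^4\le C\,\E\Big(\sum\E_{j-1}\xi_j^2\Big)^2+C\sum\E\xi_j^4,\qquad
\E\Big(\sum\E_{j-1}u_j\Big)^2\le C\,\E\Big(\sum u_j\Big)^2
\]
for $u_j\ge0$. The second, with $u_j=(\partial_jf)^2$, gives $\E(\sum\beta_j^2)^2\le C$. With (A2), this bounds both terms on the right of the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $S'=\Gamma S$ be as in Lemma~\ref{lem:rep}. Split the columns as $S=(S_{(1)},S_{(2)})$, with $\lfloor N/2\rfloor$ in the first part, and split $S'$ likewise. The first parts have the same row space. Using fresh randomness, draw $Y_{(1)}$ from the conditional law of $S_{(1)}$ given that row space. Then $Y_{(1)}$ has the law of $S_{(1)}$, and
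\begin{equation}\label{eq:swap}
(S,Y_{(1)})\overset d=(S',Y_{(1)}).
\end{equation}
Define $F,F'$ by $Y_{(1)}=FS_{(1)}=F'S'_{(1)}$. Then $F=F'\Gamma$, so
\[
Y_{(2)}:=FS_{(2)}=F'S'_{(2)} .
\]
Also $F$ is independent of $S_{(2)}$.

\emph{First half.} Let $\widehat\Phi$ be the empirical characteristic function of the columns of $S_{(1)}$. Symmetrization and the contraction principle give $\E\sup_{|t|\le R}|\widehat\Phi(t)-\Phi(t)|\le C\delta$. By bounded differences, the supremum is at most $C\eps$ except with probability $e^{-N\eps^2}$. The same holds for $Y_{(1)}$, whose empirical characteristic function is $\widehat\Phi(F^\top t)$. Thus Lemma~\ref{lem:pilot} applies to $F$, with $C\eps$ in place of $\eps$, except with probability $2e^{-N\eps^2}$. On this event write $F=(I+E)P$.

\emph{Second half.} Given such an $F$, the columns of $Y_{(2)}$ are i.i.d.\ copies of $(I+E)s$. Pair them, and divide the pairs into $\ell=\lceil C_1N\eps^2\rceil$ equal blocks, discarding any surplus. For small $\eps_0$, each block has at least $c/(C_1\eps^2)$ pairs. Let $T_{ab}(Y_{(2)})$ be the median of the block averages of the statistic $Z$ in Lemma~\ref{lem:step}. By Chebyshev's inequality, each average is within $C\eps$ of $\E Z$ with probability at least $3/4$. By Hoeffding's inequality and Lemma~\ref{lem:step},
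\begin{equation}\label{eq:mom}
|T_{ab}(Y_{(2)})-a^\top(I-J)(I+E)^\top b|\le C\eps
\end{equation}
except with probability $e^{-\ell/8}$. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. Since $N\eps^2\ge d$, a large absolute $C_1$ makes \eqref{eq:mom} hold for all $a,b$ in the net, except with probability $e^{-N\eps^2}$.

\emph{Comparison.} By \eqref{eq:swap}, the same conclusions hold for $F'=(I+E')P'$ with the same probability. They involve the same numbers $T_{ab}(Y_{(2)})$. Subtracting gives $\|(I-J)(E-E')^\top\|\le C\eps$, so $\|E-E'\|\le C\eps$ by Lemma~\ref{lem:ibp}. Therefore
\[
P^{-1}P'\,\Gamma=P^{-1}(I+E')^{-1}(I+E)P
\]
is within $C\eps$ of $I$. If $C\eps_0<1/2$, this matrix is the aligned matrix $G$.
\end{proof}

Let $\PP_N$ be the empirical law of the columns of $S$, and $\PP$ the law of $s$. The log-likelihood $\ell_N$, as a function of $h$, satisfies
\begin{equation}\label{eq:hess}
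-\nabla^2\ell_N(h)[H,H]=\tr(G^{-1}HG^{-1}H)+\sum_k\PP_N\,\phi_k'(G_ks)(H_ks)^2 .
\end{equation}

\begin{lemma}[Uniform Hessian bound]\label{lem:hess}
We have $\|SS^\top/N-I\|=O_P(\delta)$. There is a random variable $\zeta=O_P(\delta)$ such that
\[
\|\nabla^2\ell_N(h)+\cI\|\le C\big(\zeta+\|h\|/\sqrt N\big)\qquad\text{for all }\|h\|\le\sqrt N/2 .
\]
\end{lemma}

\begin{proof}
For centered isotropic vectors whose projections have bounded eighth moments, and $N\ge2d$, \cite[Corollary 2]{tik} gives
\[
\|SS^\top/N-I\|\le C\max_n|s^{(n)}|^2/N+C\delta
\]
with probability at least $1-1/d$. As $\E(|s|^2-d)^4\le Cd^2$, the maximum is at most $d+O_P(N^{1/4}\sqrt d)$. For $d$ below any fixed bound, use $\E\|SS^\top/N-I\|_F^2\le Cd\delta^2$ instead. Together these prove the first claim.

Define $\zeta=\sup|(\PP_N-\PP)1_Q(s)(v^\top s)^2|$, over unit $v$ and over sets $Q$ that are half-spaces or all of $\R^d$. We use the following bound \cite[Section 13.3]{blm}. If a class of sets has VC dimension at most $V$ and probabilities at most $\sigma^2\le1$, and $N\sigma^2\ge CV\log(e/\sigma)$, then
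\[
\E\sup|\PP_N-\PP|\le C\sigma\sqrt{V\log(e/\sigma)/N}.
\]
For fixed $u$, the sets $Q\cap\{|v^\top s|>u\}$ have VC dimension $O(d)$ and probabilities at most $\sigma_u^2=\min(1,Cu^{-8})$. For large $N$ the bound applies to all $u\le T:=\delta^{-1/6}$. Hence
\[
\E\sup_{Q,v}\big|(\PP_N-\PP)1_Q\min\{(v^\top s)^2,T^2\}\big|
\le C\delta\int_0^Tu\,\sigma_u\sqrt{\log(e/\sigma_u)}\,du\le C\delta .
\]
The excess $((v^\top s)^2-T^2)_+$ has mean at most $CT^{-6}=C\delta$. Its empirical mean is $O_P(\delta)$ uniformly in $v$, by the first claim and the last display with $Q=\R^d$. Thus $\zeta=O_P(\delta)$.

Since $\phi_k'(x)=\phi_k'(-\infty)+\int1\{x>u\}\phi_k''(u)\,du$, replacing $\PP_N$ by $\PP$ in \eqref{eq:hess} costs at most $C\zeta\|H\|_F^2$. Replacing $G$ by $I$ then costs at most $C\|G-I\|\,\|H\|_F^2$, and leaves $\langle H,\cI H\rangle$.
\end{proof}

Fix a small constant $\eta\le1/10$ and let $B=\{h:\|h\|\le\eta\sqrt N\}$. On this convex set, write the density of $\pi$ as a constant multiple of
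\begin{equation}\label{eq:r}
\exp\big(\langle\Delta,h\rangle-\tfrac12\langle h,\cI h\rangle-r(h)\big).
\end{equation}
The log prior density is $g_0(h)=g(G)-d\log\det G$, up to a constant. By (P1), $\|\nabla g_0\|_F\le Cd\delta$ and $\|\nabla^2g_0\|\le C\delta^2$. So
\begin{equation}\label{eq:rbound}
\|\nabla r(0)\|_F\le Cd\delta,\qquad
\|\nabla^2r(h)\|\le C\big(\zeta+\delta^2+\|h\|/\sqrt N\big)\quad\text{on }B .
\end{equation}
We choose $\eta$ so that, with high probability, $\|\nabla^2r\|\le\lambda/4$ on $B$, both for $\pi$ and for $\pi_J$.

\begin{lemma}[General priors]\label{lem:prior}
With high probability, $\int_{B^c}(1+\|h\|_F)\,d\pi\le e^{-cN}$. Moreover, $\pi(\|h\|>M_N\sqrt d)\to0$ in probability for every $M_N\to\infty$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loc} and Markov's inequality give $\pi_J(B^c)\le e^{-cN}$ with high probability. In Lemma~\ref{lem:rep} we have $\|G\|_F\le\|S'\|_F/\sigma_{\min}(S)$ and $\E\|S'\|_F^2=dN$. With Lemma~\ref{lem:hess}, this gives $\E_{\pi_J}\|G\|_F^2=O_P(d)$. Cauchy--Schwarz proves the first claim for $\pi_J$. It extends to $\pi$, because $d\pi/d\pi_J\le e^{o(N)}/\pi_J(B)$ by (P2).

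As a function of $h\in B$, $g$ is $K\sqrt d$-Lipschitz. By the Herbst and Jensen inequalities, the density of $\pi(\cdot\,|B)$ with respect to $\pi_J(\cdot\,|B)$ has second moment at most $e^{Cd}$. Hence, with high probability,
\[
\pi\big(\|h\|>M\sqrt d\,\big|\,B\big)\le Ce^{Cd}\,\pi_J\big(\|h\|>M\sqrt d\big)^{1/2}.
\]
For $C\le M\le c/\delta$, Lemma~\ref{lem:loc} bounds the expectation of the right side by $Ce^{(C-cM^2)d}$. Take $M=\min(M_N,c/\delta)$.
\end{proof}

\begin{lemma}[A log-concave surrogate]\label{lem:nu}
With high probability, $r$ extends to $\R^{d\times d}$ with a $(\lambda/2)$-Lipschitz gradient. The law $\nu$ defined by \eqref{eq:r} on the whole space, and its mean $\mu$, then satisfy
\begin{gather*}
\TV(\nu,\pi)\le C/N,\qquad \|\mu-\bar h\|_F\le C/\sqrt N,\qquad \E_\nu\|h\|^2=O_P(d),\\
\E_\nu\|\nabla^2r\|^2=O_P(\delta^2),\qquad \|\mu-\cI^{-1}\Delta\|_F=O_P(d\delta).
\end{gather*}
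\end{lemma}

\begin{proof}
Wells' extension theorem \cite[Theorem 3.4]{alm} states that a jet $(r,\nabla r)$ on a subset of a Hilbert space extends with an $M$-Lipschitz gradient if, for all $x,y$ in the subset,
\[
r(y)-r(x)-\tfrac12\langle\nabla r(x)+\nabla r(y),y-x\rangle\le\tfrac M4|x-y|^2-\tfrac1{4M}|\nabla r(x)-\nabla r(y)|^2 .
\]
Take $M=\lambda/2$. On the convex set $B$ we have $\|\nabla^2r\|\le M/2$. So the left side is at most $M|x-y|^2/8$ and the right side is at least $3M|x-y|^2/16$. The extension therefore exists, and $\nu$ is $(\lambda/2)$-strongly log-concave. After enlarging $C$, \eqref{eq:rbound} holds almost everywhere, since $\|h\|/\sqrt N>\eta$ off $B$.

We have $\nu(\cdot\,|B)=\pi(\cdot\,|B)$, so $\nu(B/2)\ge\nu(B)/2$ with high probability by Lemma~\ref{lem:prior}. Let $f$ be $C/\sqrt N$-Lipschitz, equal to $1$ on $B/2$ and to $0$ off $B$. The Poincar\'e inequality gives
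\[
\nu(B/2)\,\nu(B^c)\le\Var_\nu f\le C\nu(B)/N .
\]
Thus $\nu(B^c)\le C/N$, which proves the first bound. The covariance of $\nu$ has norm at most $2/\lambda$, so conditioning on $B$ moves its mean by at most $C\nu(B^c)^{1/2}$. With Lemma~\ref{lem:prior}, this proves the second bound.

Under $\nu$, the median of $\|h\|$ is $O_P(\sqrt d)$ by Lemma~\ref{lem:prior}, and its variance is at most $2/\lambda$. This gives the third bound, and \eqref{eq:rbound} gives the fourth. Finally, integration by parts yields
\begin{equation}\label{eq:mean}
\cI\mu-\Delta+\E_\nu\nabla r=0 .
\end{equation}
Since $\|\nabla r(h)\|_F\le Cd\delta+C(\zeta+\delta^2+\|h\|/\sqrt N)\sqrt d\,\|h\|$, the last bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is contained in Lemma~\ref{lem:prior}.

For (ii), let $z=\cI^{1/2}(h-\mu)$. Let $f$ be the density of $z$ under $\nu$ with respect to the standard Gaussian law. By \eqref{eq:mean},
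\[
\nabla\log f(z)=-\cI^{-1/2}\big(\nabla r(h)-\E_\nu\nabla r\big).
\]
Up to an invertible affine map, any $L\in\mathcal L_m$ records $m$ orthonormal coordinates $\langle u_i,z\rangle$. Their relative density $f_L$ is obtained by integrating $f$ over the other Gaussian coordinates. By Cauchy--Schwarz, $|\nabla f_L|^2/f_L$ is at most the corresponding integral of $\sum_i\langle u_i,\nabla f\rangle^2/f$. The log-Sobolev inequality and then the Poincar\'e inequality for $\nu$ give
\[
\mathrm{KL}\big(L\nu\,\big|\,L\,\cN(\mu,\cI^{-1})\big)
\le\frac12\sum_{i=1}^m\Var_\nu\langle\cI^{-1/2}u_i,\nabla r\rangle
\le\frac m{\lambda^2}\,\E_\nu\|\nabla^2r\|^2 .
\]
The last expectation is $O_P(\delta^2)$ and depends on neither $L$ nor $m$. Apply Pinsker's inequality. Replacing $(\nu,\mu)$ by $(\pi,\bar h)$ costs $O(N^{-1/2})$ by Lemma~\ref{lem:nu}, which proves (ii).

For (iii), take $m=d^2$ and move the center, using $\|\bar h-\cI^{-1}\Delta\|_F=O_P(d\delta)$.
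\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $c_0$ be a small absolute constant. With high probability, $D_1\le c_0$ and $\|\bar h\|\le\delta^{-1/4}\sqrt d$. Fix such data. It suffices to consider Gaussian laws $\gamma$ with $\TV(\pi,\gamma)\le c_0$. Every one-dimensional marginal of such a law is within $2c_0$ of that of $\cN(\bar h,\cI^{-1})$. Hence its covariance lies between $\cI^{-1}/2$ and $2\cI^{-1}$, and its mean $\mu_\gamma$ satisfies $\|\mu_\gamma-\bar h\|_F\le C$.

\emph{A third difference.} Choose disjoint index sets $I_1,I_2,I_3$ of size $\lfloor d/3\rfloor$. Let $Z_1,Z_2,Z_3$ be independent matrices with i.i.d.\ $\cN(0,\sigma^2)$ entries on $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$ respectively, and zeros elsewhere. For a small constant $\sigma>0$, there is an independent Gaussian matrix $Z_0$ such that each of the eight points
\[
h_\theta=Z_0+\theta_1Z_1+\theta_2Z_2+\theta_3Z_3,\qquad\theta\in\{\pm1\}^3,
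\]
has law $\gamma$. When all eight lie in $B$, put
\[
\Theta=\sum_\theta\theta_1\theta_2\theta_3\log\frac{d\pi}{d\gamma}(h_\theta).
\]
This sum annihilates polynomials of degree at most two and functions of a single row. Therefore
\[
\Theta=\sum_\theta\theta_1\theta_2\theta_3\Big[N\log\det\big(I+h_\theta/\sqrt N\big)+g_0(h_\theta)\Big].
\]

\emph{Anti-concentration.} The matrix $V=(Z_2Z_3)^\top/\|Z_2Z_3\|_F$ is supported on $I_1\times I_2$. Write $Z_1=\xi V+Z_1^\perp$ with $\xi=\langle Z_1,V\rangle$. Then $\xi\sim\cN(0,\sigma^2)$ is independent of $(Z_0,Z_1^\perp,Z_2,Z_3)$.

The Gaussian polynomial $\|Z_2Z_3\|_F^2$ has degree four and mean $\sigma^4\lfloor d/3\rfloor^3$, so its second moment is at most $C$ times its squared mean. A centered Gaussian matrix with bounded covariance has expected operator norm $O(\sqrt d)$. By the Paley--Zygmund and Markov inequalities, with probability at least $c$,
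\[
\|Z_2Z_3\|_F\ge cd^{3/2},\qquad \|Z_0-\mu_\gamma\|+\|Z_1^\perp\|+\|Z_2\|+\|Z_3\|\le C\sqrt d .
\]
On this event, and for $|\xi|\le1$, we have $\|h_\theta\|\le C\delta^{-1/4}\sqrt d$. All eight points then lie in $B$ for large $N$, and
\[
\partial_\xi\Theta=\sum_\theta\theta_2\theta_3\Big[\sqrt N\tr\big((I+h_\theta/\sqrt N)^{-1}V\big)+\langle\nabla g_0(h_\theta),V\rangle\Big].
\]
Expand the inverse through second order. The constant and linear terms cancel. Since $Z_3Z_2=0$, we have $\sum_\theta\theta_2\theta_3h_\theta^2=8Z_2Z_3$. The remainder is at most $C\sqrt d\max_\theta\|h_\theta\|^3/N\le Cd\delta^{5/4}$. Pairing the two values of $\theta_2$ bounds the prior terms by $C\delta^2\|Z_2\|_F\le Cd\delta^2$. Thus, for large $N$,
\[
\partial_\xi\Theta=8\|Z_2Z_3\|_F/\sqrt N+O(d\delta^{5/4})\ge cd\delta .
\]
Consequently $|\Theta|\ge cd\delta/2$ throughout one of the intervals $\xi\in[-1,-1/2]$ and $\xi\in[1/2,1]$.

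So, with probability bounded below by a constant, one of the eight log ratios has modulus at least $cd\delta/16$. Each point has law $\gamma$, and a union bound gives $\gamma\big(|\log(d\pi/d\gamma)|\ge cd\delta/16\big)\ge c'$. The claim follows from $\TV(\pi,\gamma)=\frac12\E_\gamma|d\pi/d\gamma-1|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Sufficiency is Theorem~\ref{thm:main}(ii). For necessity, pass to a subsequence on which $m\delta^2\ge a>0$. Then $d\to\infty$. Constants may now depend on $a$.

Let $\Sigma$ be the covariance of $\nu$. The Cram\'er--Rao and Brascamp--Lieb inequalities give
\[
(\cI+\E_\nu\nabla^2r)^{-1}\preceq\Sigma\preceq\E_\nu(\cI+\nabla^2r)^{-1}.
\]
Expanding both inverses and using Lemma~\ref{lem:nu}, we obtain, in operator norm,
\begin{equation}\label{eq:T}
\mathcal T:=\cI^{1/2}\Sigma\,\cI^{1/2}-\mathrm{Id}=-\cI^{-1/2}(\E_\nu\nabla^2r)\cI^{-1/2}+O_P(\delta^2).
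\end{equation}
In particular $\|\mathcal T\|=O_P(\delta)$.

\emph{Many eigenvalues have order $\delta$.} By \eqref{eq:hess}, on $B$,
\[
\nabla^2r(h)[H,H]=-\frac2{\sqrt N}\tr(hH^2)+\sum_kq_{k,h}(H_k)+O\Big(\frac{\|h\|^2}N+\delta^2\Big)\|H\|_F^2
\]
for some quadratic forms $q_{k,h}$. Off $B$ this holds with $q_{k,h}=0$. Average over $\nu$, and evaluate the associated bilinear form at $(e_ke_j^\top,e_je_i^\top)$ for distinct $i,j,k$. The first term gives $-\mu_{ik}/\sqrt N$ and the second gives zero. The error has operator norm $O_P(\delta^2)$, hence Hilbert--Schmidt norm $O_P(d\delta^2)$. Writing $\circ$ for the off-diagonal part,
\[
\|\E_\nu\nabla^2r\|_{\rm HS}\ge\sqrt{(d-2)/N}\,\|\mu^\circ\|_F-O_P(d\delta^2).
\]
By \eqref{eq:blocks} and Lemma~\ref{lem:nu}, $\|\mu^\circ\|_F\ge c\|\Delta^\circ\|_F-O_P(d\delta)$. Also $\E\|\Delta^\circ\|_F^2\ge d(d-1)$ and $\E\|\Delta^\circ\|_F^4\le Cd^4$.

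By Paley--Zygmund and \eqref{eq:T}, there are constants $c,M$ such that $\|\mathcal T\|_{\rm HS}\ge cd\delta$ and $\|\mathcal T\|\le M\delta$ with probability bounded away from zero. On this event, at least $c_1d^2$ eigenvalues of $\mathcal T$ have a common sign and modulus at least $c_1\delta$, for a constant $c_1>0$.

\emph{A separating statistic.} Take $m'=\lfloor c_2/\delta^2\rfloor$, with $c_2>0$ so small that $m'\le\min(m,c_1d^2)$. Let $Q$ project onto $m'$ of the corresponding eigenvectors, and set
\[
Y=\big(\|Q\,\cI^{1/2}(h-\mu)\|_F^2-m'\big)/\sqrt{m'} .
\]
Under $\gamma=\cN(\mu,\cI^{-1})$, $Y$ has mean $0$ and variance $2$. Under $\nu$, the modulus of its mean lies between $c_1\delta\sqrt{m'}$ and $M\delta\sqrt{m'}$, and its variance is bounded by the Poincar\'e inequality. The variable $Y$ is a function of $Lh$ for some $L\in\mathcal L_m$. Cauchy--Schwarz gives
\[
|\E_\nu Y-\E_\gamma Y|^2\le2\,\TV(L\nu,L\gamma)\,(\E_\nu Y^2+\E_\gamma Y^2).
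\]
So $\TV(L\nu,L\gamma)$ is bounded away from zero on this event. By Lemma~\ref{lem:nu}, so is $D_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
(i) Let $W$ be another unaligned posterior draw, independent of $W^\dagger$ given $X$. By Lemma~\ref{lem:rep}, the matrices $S$, $S^\dagger=W^\dagger X$ and $S'=WX$ are conditionally i.i.d.\ given their row space. Given $(X,W^\dagger)$, the law of $W(W^\dagger)^{-1}$ depends only on $S^\dagger$. Hence $W^\dagger\widehat A$ is a function of $S^\dagger$. The matrices $W_0(W^\dagger)^{-1}$ and $W(W^\dagger)^{-1}$ are the unique matrices sending $S^\dagger$ to $S$ and to $S'$. It follows that
\begin{equation}\label{eq:pivot}
W_0\widehat A\overset d=W\widehat A .
\end{equation}

Write $W=P_1GW_0$ and $W^\dagger=P_2G^\dagger W_0$, with $G,G^\dagger$ aligned. Given $X$, the label $P_1$ is uniform on $\cG$ and independent of $G$. If $G$ and $G^\dagger$ are within $\eta$ of $I$, aligning $W$ to $W^\dagger$ gives $P_2GW_0$. By Lemmas~\ref{lem:prior} and~\ref{lem:nu}, therefore, $\widehat W=P_2\widehat GW_0$, where $\hat h=\sqrt N(\widehat G-I)$ satisfies
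\[
\|\hat h-\bar h\|_F=o_P(1),\qquad\|\widehat G-I\|=O_P(\delta).
\]
Relabel the columns on both sides of \eqref{eq:pivot} to maximize the trace. With high probability the right side becomes $P_1G\widehat G^{-1}P_1^{-1}$. So, up to $o(1)$ in total variation, $\sqrt N(W_0\widehat A_*-I)$ has the law of
\[
\Xi=P_1(h-\hat h)\widehat G^{-1}P_1^{-1}.
\]

Given $(X,W^\dagger,P_1)$, the vector $L\Xi$ is an affine function of $h\sim\pi$, of rank $m$. Replacing $\pi$ by $\cN(\hat h,\cI^{-1})$ changes its law by at most $D_m+o_P(1)=o_P(1)$. Conjugation by $P_1$ preserves $\cN(0,\cI^{-1})$, by \eqref{eq:blocks}. Right multiplication by $\widehat G^{-1}$ changes the covariance by a factor $1+O_P(\delta)$ in the semidefinite order. In dimension $m$ this costs $O_P(\sqrt m\,\delta)$ in total variation. The conditional distance to $L\,\cN(0,\cI^{-1})$ thus tends to zero in probability. It is bounded by one, so averaging proves (i).

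(ii) Now $\cG$ contains all signed permutations. Let $\Upsilon=\bar h-\cI^{-1}\Delta$. Replacing $S$ by $PS$ replaces $\Upsilon$ by $P\Upsilon P^{-1}$, so the law of $\Upsilon$ is invariant under these conjugations. By Lemma~\ref{lem:nu}, the invariant event $\Omega=\{\|\Upsilon\|_F\le Md\delta\}$ has probability arbitrarily close to one for large $M$ and $N$.

Permutations give $\E\Upsilon_{kj}^21_\Omega\le2M^2\delta^2$ for $k\ne j$. Sign changes make two off-diagonal entries orthogonal on $\Omega$ unless they have the same unordered pair of indices. Hence
\[
\E\langle U,\Upsilon\rangle^21_\Omega\le4M^2\delta^2\|U\|_F^2
\]
whenever $U$ has zero diagonal. We may take the coordinates of $L$ to be $\langle U_i,\cdot\rangle$, with orthonormal $U_i$ of zero diagonal. Then $|L\Upsilon|=O_P(\sqrt m\,\delta)$, and Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

\end{document}
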